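# Large Dictionaries Cannot Replace Long Chains of Thought

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear next-token predictors can carry out any efficient computation if they may write a long Chain-of-Thought (CoT). A natural way to shorten the chain is to enlarge the dictionary, since one argmax then tests many inequalities at once. We show that there are simple tasks for which a polynomial-size dictionary saves almost nothing. On a random $n$-bit prompt, a linear predictor needs $n^{1-o(1)}$ tokens to beat random guessing by an inverse polynomial, although $O(n)$ tokens suffice to answer exactly. The bound holds for arbitrary real weights, any embedding dimension and any sampling temperature. A bound of $n^{1-\delta}$ holds even if the prompt consists of a constant number of segments, each processed by a computationally unbounded encoder. For polynomial-size ReLU networks of any depth and constant advantage, the same bounds apply to the number of tokens plus the expected number of active neurons. The proofs rest on a decomposition theorem that bounds length complexity from below in terms of multiparty discrepancy.

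## 1. Introduction

Language models solve hard problems by writing intermediate steps, and every step costs training data and inference time. Malach (2024) called the number of steps that a task requires its *length complexity*. He showed that linear next-token predictors can simulate any Turing machine, with length polynomial in its running time. He also suggested that richer predictors should need shorter chains, and asked for an intrinsic measure from which length bounds could be derived.

His simulation uses a dictionary of two tokens. His definition allows a dictionary of any size $V$, and for polynomial $V$ the predictors remain efficiently learnable. A large dictionary can help a great deal. One step can decide whether the prompt lies in any of $V-1$ given halfspaces. With $V=n+1$, two steps compute any parity: the first writes the sum and the second reduces it modulo two. It is therefore natural to ask whether a large enough polynomial dictionary gives every efficient computation a much shorter chain, at least on most inputs.

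We show that it does not.

**Theorem 1.1 (informal).** *For all $c,\delta>0$ there is a constant $q$ with the following property. A linear next-token predictor with a dictionary of size $\ell^c$ needs $\ell^{1-\delta}$ steps to guess the $\ell$-th bit of the product of $q$ random $\ell$-bit integers with probability $1/2+\ell^{-c}$. This remains true if every factor is first passed through an arbitrary encoder.*

Over a binary dictionary, $\tilde O(\ell)$ steps compute this bit exactly, so the exponent is optimal up to $\delta$. Letting $q$ grow slowly gives a single task, computable in nearly linear time, that needs $n^{1-o(1)}$ steps for every polynomial dictionary. Hence no general simulation of time $t$ by $t^{1-\delta}$ tokens exists, even an approximate one.

The other architecture in Malach's experiments is a Multi-Layer Perceptron (MLP). Hidden layers can shorten the chain, but we show that on these tasks the saved tokens reappear as active neurons. For any polynomial-size ReLU network with accuracy $51\%$, the number of tokens plus the expected number of activations is at least $\ell^{1-\delta}$.

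The difficulty is that a token carries only $\log V$ bits, yet certifies $V-1$ inequalities. Checking them one at a time gives nothing once $V$ exceeds the length of the prompt. We show that $q$ players, each seeing all segments but one, can check $m$ inequalities on most inputs with an overhead of only $m^{O(1/\log q)}$. For a large constant $q$, this is an arbitrarily small power of the prompt length.

**Remark 1.2.** Our constant $q$ is exponential in $c/\delta$, and the result does not cover the product of two numbers. The bounds are also at most linear in the prompt length. This is unavoidable in our model, where a predictor may copy the prompt and then answer in one step.

## 2. Related Work

**Linear Auto-Regressive Models.** Joshi et al. (2025) developed a version of Malach's framework in which the same predictor is used at every step. Magen et al. (2026) simulate a circuit of size $s$ by a single such neuron in $O(s^2)$ steps, and prove a matching lower bound under a structural assumption on the simulation. Our bounds allow different weights at every step and assume nothing about the content of the chain.

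**Lower Bounds on CoT Length.** Length lower bounds are known for hard attention (Amiri et al., 2025; Barceló et al., 2025), and for models with limited width and precision or limited bandwidth (Peng et al., 2024; Tomlinson et al., 2026). Our predictors have no limit on embedding dimension or precision.

**Threshold Circuits.** Over two tokens, a linear predictor is a threshold circuit, and the communication argument of Nisan (1993) gives nearly linear bounds. Applied to a dictionary of size $V$, that argument loses a factor of $V$.

The closest earlier work is that of Hansen and Podolskii (2015). Their max-plus threshold functions are essentially single linear steps over a large dictionary, and they relate these functions to sign-rank. Together with the theorem of Forster (2002), this idea settles *exact, greedy* generation, as we record in Proposition 3.10. Allowing errors or sampling would require a rigidity bound for sign-rank (see Alman and Williams, 2017), and we know of none that is strong enough. Williams (2014) proves lower bounds for broad classes of circuits with threshold gates at the bottom. His hard functions lie in NEXP, and his method does not allow arbitrary encoders.

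**Sparse Activations.** Uchizawa et al. (2006) introduced the expected number of active gates and the entropy of the gate states as complexity measures. The lower bounds of Uchizawa and Takimoto (2008) and Uchizawa and Abe (2023) concern exact computation, worst-case activity and restricted depth. We need none of these restrictions.

**Communication Complexity.** We use the number-on-the-forehead model of Chandra et al. (1983) and the discrepancy method of Babai et al. (1992). The idea that independent inputs make many constraints cheaper to check comes from Babai et al. (1986). They showed that two-party disjointness on $m$ elements costs about $\sqrt m$ bits under the hardest product distribution. With $q$ players who see only their own inputs, the cost is about $m^{1-1/q}$ (Dershowitz et al., 2021). One token can decide disjointness, so these two models cannot simulate large dictionaries cheaply. Our Lemma A.1 is a standard regularity argument in the spirit of Frieze and Kannan (1999). The new step is to apply it along all subsets of the segments and multiply the resulting tail bounds.

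## 3. Theory

In Section 3.1 we define the predictors and describe the set of prompts that lead to a given chain. In Section 3.2 we decompose such sets into pieces that discrepancy can control. In Section 3.3 we derive the length bounds. All proofs are in Appendix A, and logarithms are base two.

### 3.1. Additive Predictors

A prompt $x=(x_1,\dots,x_q)$ consists of $q\ge2$ segments and lies in a finite product set $\Omega=\Omega_1\times\dots\times\Omega_q$. It is drawn from a product distribution $\mu$ with full support. A function on $\Omega$ is *additive* if it has the form $\sum_i a_i(x_i)$, for arbitrary real functions $a_i$. Let $\mathbb D$ be a dictionary of size $V\ge 2$.

**Definition 3.1.** An *additive predictor* assigns, to every prefix $z\in\mathbb D^*$ and every token $v\in\mathbb D$, a score that is an additive function of $x$.

More generally, a *ReLU predictor with $W$ units* assigns to every prefix a feed-forward network of any depth with at most $W$ ReLU units. Each pre-activation and each score is an additive function of $x$ plus a linear combination of earlier units. A unit is *active* if its pre-activation is positive.

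The predictor generates $T$ tokens. At each step it either takes the highest score, breaking ties by a fixed order, or samples from the softmax at a fixed temperature. A fixed map turns the last token into an answer in $\{\pm1\}$.

Malach's class $\mathcal H^{\mathrm{Lin}}$ has scores that are linear in the concatenated token embeddings. It is additive for every division of the prompt into segments. Additive predictors are much stronger, since they may process each segment, and the entire prefix, in any way. His MLP is a ReLU predictor.

**Definition 3.2.** An *$m$-region* is a subset of $\Omega$ defined by at most $m$ inequalities of the form $\sum_i a_{j,i}(x_i)\le b_j$. Any of the inequalities may be strict.

Softmax sampling is the same as greedy decoding after adding independent, suitably scaled Gumbel noise to the scores. We draw this noise in advance, independently of $x$. The *trace* of a run consists of its tokens and the set of active units at each step.

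**Lemma 3.3.** *For every value of the noise, the prompts with a given trace form an $m$-region, where $m=T(V+W)$.*

### 3.2. Decomposition Results

**Definition 3.4.** A *cylinder* is a subset of $\Omega$ in which membership depends on at most $q-1$ segments. A *cylinder intersection* is an intersection of any number of cylinders.

Define
$$h_q=\frac12+\frac13+\dots+\frac1q,\qquad \Delta(m,\eta)=(2q)^{6q}\left(\frac m\eta\right)^{2/h_q}.$$
Since $h_q\ge\ln\frac{q+1}2$, the exponent of $m$ tends to zero as $q$ grows.

**Theorem 3.5.** *Let $m\ge1$, $\eta\in(0,1)$ and $k\ge1$. Every $m$-region $P$ contains a set $P'$ that is a disjoint union of at most $2^{k\Delta(m,\eta)}$ cylinder intersections and satisfies*
$$\mu(P\setminus P')\le\eta\,\mu(P)+2^{-k}.$$

The form of the error matters, because we will sum it over exponentially many regions. The first term is relative, and the second can be made exponentially small.

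To prove the theorem, we split $\Omega$ into product cells in which $P$ looks evenly spread, up to error $\epsilon$. In such a cell each inequality is violated only rarely. A violating prompt must therefore have a segment whose contribution lies in an upper tail of probability $\epsilon^{1/q}$. We fix that segment, refine the cell and repeat. The next tail has probability $\epsilon^{1/(q-1)}$, and so on.

A typical point of $P$ falls into all these tails with probability only about $\epsilon^{h_q}$, which is small enough for a union bound over the $m$ inequalities. The whole sequence reads only $q-1$ segments, so ruling it out is a cylinder condition.

### 3.3. Length Complexity

**Definition 3.6.** The *cylinder hardness* of $f:\Omega\to\{\pm1\}$ is
$$\rho(f)=-\log\max_Z\left|\mathbb E_\mu[f\,\mathbf 1_Z]\right|,$$
where $Z$ ranges over cylinder intersections. This is the negative logarithm of the usual multiparty discrepancy.

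This quantity makes no reference to a predictor. It supplies an intrinsic measure for the lower-bound side of Malach's question.

**Theorem 3.7.** *Suppose that a ReLU predictor with $W$ units and a dictionary of size $V$ outputs $f(x)$ after $T$ steps with probability at least $1/2+\gamma$, where $\gamma>0$. Let $A$ be the expected number of active units, summed over all steps. Set*
$$m=T(V+W),\qquad \kappa=\frac{\rho(f)}{2\Delta(m,\gamma/2)}-\log\frac4\gamma .$$

1. *If $W=0$, then $T\log V\ge\kappa$.*
2. *For every $W$, the entropy of the trace given the noise is at least $\gamma\kappa$. Consequently, $(T+A+1)\lceil\log(m+1)\rceil\ge\gamma\kappa$.*

**Length Complexity of Multiplication**

Let each segment be a uniformly random $\ell$-bit string, so that the prompt has $n=q\ell$ bits. We consider two targets.

- $\mathrm{MUL}$ reads the segments as integers. It equals $1$ if $(x_1\cdots x_q\bmod2^\ell)<2^{\ell-1}$, and $-1$ otherwise. Thus it encodes the $\ell$-th least significant bit of the product.
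- $\mathrm{GIP}(x)=(-1)^{\sum_{a=1}^\ell x_{1,a}\cdots x_{q,a}}$ is the generalized inner product.

**Lemma 3.8.** *Both targets satisfy $\rho(f)\ge\ell/4^{q-1}-\log(4\ell)$.*

For $\mathrm{GIP}$ this is due to Babai et al. (1992), and the bound for $\mathrm{MUL}$ is a routine use of their method. We can now state Theorem 1.1 formally.

**Corollary 3.9.** *For all $c\ge1$ and $\delta\in(0,1)$ there is a constant $q$ such that the following holds for both targets, all sufficiently large $\ell$, and all $V,W\le\ell^c$.*

1. *Every additive predictor with accuracy at least $1/2+\ell^{-c}$ has $T\ge\ell^{1-\delta}$.*
2. *Every ReLU predictor with accuracy at least $0.51$ has $T+A\ge\ell^{1-\delta}$.*

*If instead $q=\lfloor\sqrt{\log\ell}\rfloor$, then for every fixed $c$ both bounds hold with $n^{1-O(1/\log\log n)}$ in place of $\ell^{1-\delta}$.*

**Tightness of the Bounds**

Malach (2024, Theorem 3.8) shows that a threshold circuit with $T$ gates can be computed by a binary linear predictor in $T$ steps. Two $\ell$-bit integers can be multiplied with $O(\ell\log\ell\log\log\ell)$ Boolean gates (Schönhage and Strassen, 1971). Hence $\tilde O(q\ell)$ steps suffice for $\mathrm{MUL}$. For $\mathrm{GIP}$ we can say more.

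**Proposition 3.10.** *For exact computation of $\mathrm{GIP}$ with greedy decoding:*

1. *If $V\ge4$, some predictor in $\mathcal H^{\mathrm{Lin}}$ uses $T=\lceil\ell/(\lfloor\log V\rfloor-1)\rceil+1$ steps.*
2. *Some ReLU predictor with $2\ell$ units uses one step.*
3. *Every additive predictor needs $T\ge\ell/(2\log V)$ steps.*

For polynomial dictionaries, the exact length complexity is therefore $\Theta(\ell/\log V)$. When $q=\lfloor\sqrt{\log\ell}\rfloor$, Corollary 3.9 shows that sampling and an error rate close to $1/2$ together save at most a factor of $\ell^{o(1)}$. The second item shows that the term $A$ cannot be dropped.

**Remark 3.11.** There is a reason to expect difficulty with two segments. Suppose $q$ players each see only their own segment. An Arthur–Merlin protocol of cost $b$ yields, by averaging, a union of $2^b$ product sets that classifies a random input with accuracy $2/3$. One additive step with $V=2^b+1$ decides membership in this union. Give the token for $B_1\times\dots\times B_q$ the score $\sum_i\mathbf 1[x_i\in B_i]-q+\frac12$, and give one further token the score $0$.

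For fixed $q$, Theorem 3.7 thus implies $b\ge(h_q/2-o(1))\log\ell$ for both targets. Proving Corollary 3.9 with $q=2$ for all $c$ would give an explicit superlogarithmic bound for two-party Arthur–Merlin communication, which is a long-standing question (see Göös et al., 2018).

## 4. Discussion

The universality of linear next-token predictors is paid for in CoT length. Our results show that, for simple arithmetic tasks, most of this cost remains after enlarging the dictionary, widening the embedding, encoding the segments or sampling. It also remains if we ask only for a slight advantage over guessing. A polynomial-size ReLU network can avoid writing the chain, but to achieve constant advantage its activation pattern must then carry nearly as much entropy as the chain would have.

Two questions remain. The first is whether the approximate length complexity of these tasks is $\Omega(\ell/\log V)$, as it is for exact computation of $\mathrm{GIP}$. The second is whether the exponent $2/h_q$ in Theorem 3.5 can be lowered to $O(1/q)$, which would make the bounds effective with far fewer segments.

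## A. Proofs

**Proof of Lemma 3.3.** Fix the noise and a trace. The tokens of the trace determine the network used at each step. In each network, replace every unit that the trace marks active by its pre-activation, and every other unit by zero. All pre-activations and scores become additive functions of $x$.

At each step, impose at most $W$ inequalities stating that these pre-activations have the prescribed signs. Impose $V-1$ more stating that the prescribed token wins, strictly or not according to the tie-breaking order. By induction over the order of evaluation, a prompt has the given trace exactly when it satisfies all these inequalities. ∎

For the next two proofs, a *box* is a product set $B_1\times\dots\times B_q\subseteq\Omega$. Fix a set $P\subseteq\Omega$ and $\epsilon\in(0,1)$. A box $C$ is *regular* if it meets $P$ and
$$\left|\mu(B\mid P\cap C)-\mu(B\mid C)\right|\le\epsilon\quad\text{for every box }B.$$

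**Lemma A.1.** *For every integer $D\ge0$, every nonempty box $C_0$ can be partitioned into at most $(q+1)^D$ boxes so that the points of $P$ in irregular parts have measure at most $e^{-\epsilon^2D/2}\mu(C_0)$.*

*Proof.* Call a box *unfinished* if it meets $P$ and is not regular. Starting from $C_0$, perform $D$ rounds, splitting every unfinished box $C$ in each round as follows. Choose a box $B$ witnessing its irregularity. One part is $C\cap B$. For each $i$, another part consists of the points of $C$ for which $i$ is the first index with $x_i\notin B_i$. This gives at most $q+1$ boxes.

Let $p$ and $p'$ be the distributions on these parts induced by $\mu(\cdot\mid C)$ and $\mu(\cdot\mid P\cap C)$. Put $\beta=\sum_r\sqrt{p_rp'_r}$. By the choice of $B$ and the Cauchy–Schwarz inequality,
$$2\epsilon\le\sum_r|p_r-p'_r|\le\sqrt{2-2\beta}\,\sqrt{2+2\beta}.$$
Hence $\beta\le\sqrt{1-\epsilon^2}\le e^{-\epsilon^2/2}$.

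Give each box $C$ the weight $\sqrt{\mu(C)\,\mu(P\cap C)}$. The parts of a split box have total weight $\beta$ times its own. The total weight of unfinished boxes starts at no more than $\mu(C_0)$, so after $D$ rounds it is at most $e^{-\epsilon^2D/2}\mu(C_0)$. The claim follows because the weight of $C$ is at least $\mu(P\cap C)$. ∎

**Proof of Theorem 3.5.** We may assume that $P$ is nonempty. Set
$$\epsilon=\left(\frac{\eta}{m(2q)^q}\right)^{1/h_q},\qquad D=\left\lceil\frac{2(k+q)}{\epsilon^2}\right\rceil\le\frac{4qk}{\epsilon^2}.$$
Throughout, $S$ ranges over subsets of $[q]$ of size at most $q-2$, and $x_S$ denotes the corresponding segments.

*Step 1: nested partitions.* We define partitions $\Pi_S$ of $\Omega$ into boxes, by induction on $|S|$. First take the common refinement of all $\Pi_{S'}$ with $S'\subsetneq S$ and of the partition by the value of $x_S$. Its parts are boxes, which we call *parents*. For $S=\emptyset$, the only parent is $\Omega$.

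Apply Lemma A.1 to each parent, and number its pieces by distinct integers in $\{1,\dots,(q+1)^D\}$. These pieces are the *cells* of $\Pi_S$. Write $C_S(x)$ for the cell containing $x$ and $\tau_S(x)$ for its number. By construction, $C_S(x)$ determines $x_S$ and every $C_{S'}(x)$ with $S'\subseteq S$.

Summing Lemma A.1 over the parents and over $S$ gives
$$\mu\{x\in P:\text{some }C_S(x)\text{ is irregular}\}\le2^qe^{-\epsilon^2D/2}\le2^{-k}.\tag{1}$$

*Step 2: the set $P'$.* For an inequality $j$, a set $S$ and an index $i\notin S$, let
$$u_{j,S,i}(x)=\Pr_{y\sim\mu}\big[a_{j,i}(y_i)\ge a_{j,i}(x_i)\ \big|\ y\in C_S(x)\big].$$
Call $x$ *$(j,S,i)$-extreme* if $u_{j,S,i}(x)\le\epsilon^{1/(q-|S|)}$.

An *alarm* for $x$ consists of an inequality $j$ and distinct indices $i_1,\dots,i_{q-1}$ such that $x$ is $(j,\{i_1,\dots,i_{s-1}\},i_s)$-extreme for every $s\le q-1$. Let $P'$ be the set of all $x\in\Omega$ that have no alarm and whose cells $C_S(x)$ are all regular.

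*Step 3: $P'\subseteq P$.* Suppose that $x$ violates inequality $j$ and that all its cells are regular. For any $S$, consider the box
$$U=\{y\in C_S(x):a_{j,i}(y_i)\ge a_{j,i}(x_i)\text{ for all }i\notin S\}.$$
Every $y\in U$ agrees with $x$ on $S$, and so also violates inequality $j$. Thus $U$ misses $P$, and regularity gives $\mu(U\mid C_S(x))\le\epsilon$.

The segments remain independent after conditioning on a box. Therefore
$$\prod_{i\notin S}u_{j,S,i}(x)=\mu(U\mid C_S(x))\le\epsilon,$$
and $x$ is $(j,S,i)$-extreme for some $i\notin S$. Starting from $S=\emptyset$ and repeatedly adding such an index produces an alarm. Hence $x\notin P'$.

*Step 4: alarms are rare in $P$.* Draw $x$ from $\mu(\cdot\mid P)$. Fix $j$ and $i_1,\dots,i_{q-1}$, and put $S_s=\{i_1,\dots,i_s\}$. Let $E_s$ be the event that $C_{S_{s-1}}(x)$ is regular and $x$ is $(j,S_{s-1},i_s)$-extreme.

The cell $C_{S_{s-1}}(x)$ determines the earlier cells in this sequence and the segments $x_{i_1},\dots,x_{i_{s-1}}$. It therefore determines whether $E_1,\dots,E_{s-1}$ occur.

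Condition on this cell being a regular box $C$, so that $x$ has distribution $\mu(\cdot\mid P\cap C)$. Put $\lambda=\epsilon^{1/(q-s+1)}$. The $(j,S_{s-1},i_s)$-extreme points of $C$ form a box $B$, since within $C$ the condition involves only segment $i_s$. If $B$ is nonempty, choose its point with the smallest value of $a_{j,i_s}$. The upper tail of that point contains $B$, so $\mu(B\mid C)\le\lambda$. By regularity,
$$\mu(B\mid P\cap C)\le\lambda+\epsilon\le2\lambda.$$
On an irregular cell, $E_s$ does not occur. Multiplying the conditional bounds gives
$$\Pr[E_1\cap\dots\cap E_{q-1}]\le\prod_{s=1}^{q-1}2\epsilon^{1/(q-s+1)}=2^{q-1}\epsilon^{h_q}.$$

There are at most $m\cdot q!$ possible alarms. So the probability that all cells are regular and some alarm occurs is at most $m(2q)^q\epsilon^{h_q}=\eta$. Together with (1), this gives $\mu(P\setminus P')\le\eta\mu(P)+2^{-k}$.

*Step 5: cylinder intersections.* Fix a list of numbers $\sigma=(\sigma_S)_S$. By induction on $|S|$, define $C^\sigma_S(x_S)$ to be the piece numbered $\sigma_S$ of the parent
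$$\{y:y_S=x_S\}\cap\bigcap_{S'\subsetneq S}C^\sigma_{S'}(x_{S'}).$$
If this intersection is empty or has no such piece, let $C^\sigma_S(x_S)$ be empty. Then $\tau(x)=\sigma$ holds exactly when $x\in C^\sigma_S(x_S)$ for all $S$, and in that case $C_S(x)=C^\sigma_S(x_S)$.

It follows that $P'\cap\{\tau=\sigma\}$ is described by three kinds of conditions.

- For each $S$, the box $C^\sigma_S(x_S)$ is regular, and in particular nonempty. This depends only on $x_S$.
- For each $S$ and $i\notin S$, the segment $x_i$ lies in the $i$-th side of $C^\sigma_S(x_S)$. This depends only on $x_{S\cup\{i\}}$.
- For each $j$ and $i_1,\dots,i_{q-1}$, this sequence is not an alarm when evaluated with the cells $C^\sigma_S(x_S)$. This depends only on $x_{i_1},\dots,x_{i_{q-1}}$. We declare the condition false if one of the cells it uses is empty.

Each condition reads at most $q-1$ segments, so $P'\cap\{\tau=\sigma\}$ is a cylinder intersection. These sets partition $P'$. Using $h_q\ge1/2$, the logarithm of their number is at most
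$$2^qD\log(q+1)\le\frac{4q^22^qk}{\epsilon^2}\le4q^22^q(2q)^{4q}\left(\frac m\eta\right)^{2/h_q}k\le k\,\Delta(m,\eta).\qquad∎$$

**Proof of Theorem 3.7.** We may assume $\kappa>0$. Write $\rho=\rho(f)$, $\Delta=\Delta(m,\gamma/2)$ and $k=\rho/(2\Delta)$, so that $k=\kappa+\log(4/\gamma)\ge1$. By Theorem 3.5, every $m$-region $P$ satisfies
$$\left|\mathbb E[f\,\mathbf 1_P]\right|\le2^{k\Delta-\rho}+\frac\gamma2\mu(P)+2^{-k}\le\frac\gamma2\left(\mu(P)+2^{-\kappa}\right).\tag{2}$$
The second inequality uses $k\Delta-\rho=-\rho/2\le-k$.

For each value of the noise, Lemma 3.3 partitions $\Omega$ into $m$-regions on which the answer is constant. Averaged over the noise, the correlation of the answer with $f$ is at least $2\gamma$.

If $W=0$, there are at most $V^T$ regions. Summing (2) gives $2\gamma\le\frac\gamma2(1+V^T2^{-\kappa})$, and hence $V^T\ge2^\kappa$.

For general $W$, call a region *light* if its measure is below $2^{-\kappa}$. By (2), a region $P$ that is not light contributes at most $\gamma\mu(P)$ to the correlation. A light region contributes at most $\mu(P)$. So the region $P(x)$ containing the prompt is light with probability at least $\gamma$, over the prompt and the noise. The entropy of the trace given the noise is therefore
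$$\mathbb E\log\frac1{\mu(P(x))}\ge\gamma\kappa.$$

Finally, encode a trace by listing its $T$ tokens, then its active (step, unit) pairs, then an end marker. Each entry fits in $\lceil\log(m+1)\rceil$ bits. This code is prefix-free, so its expected length $(T+A+1)\lceil\log(m+1)\rceil$ is at least the entropy. ∎

**Proof of Lemma 3.8.** We use the Cauchy–Schwarz bound of Babai et al. (1992). For every $F:\Omega\to\mathbb C$ and every cylinder intersection $Z$,
$$\left|\mathbb E[F\,\mathbf 1_Z]\right|^{2^{q-1}}\le\mathop{\mathbb E}_{x_2^0,x_2^1,\dots,x_q^0,x_q^1}\left|\mathop{\mathbb E}_{x_1}\prod_{\omega\in\{0,1\}^{\{2,\dots,q\}}}\mathcal C^{|\omega|}F(x_1,x_2^{\omega_2},\dots,x_q^{\omega_q})\right|.\tag{3}$$
Here $\mathcal C$ is complex conjugation and all variables are independent. To obtain (3), write $\mathbf 1_Z=\prod_i\phi_i$, where $\phi_i$ is $\{0,1\}$-valued and ignores $x_i$. For each $i\ge2$, one application of Cauchy–Schwarz duplicates $x_i$ and removes the copies of $\phi_i$. The absolute value then removes the copies of $\phi_1$.

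For $F=\mathrm{GIP}$, the inner average is $1$ if $\prod_{i\ge2}(x^0_{i,a}\oplus x^1_{i,a})=0$ for every $a$, and is $0$ otherwise. The right side of (3) is thus $(1-2^{1-q})^\ell$, which gives $\rho\ge\ell/4^{q-1}$.

For $\mathrm{MUL}$, let $N=2^\ell$ and $e(t)=\exp(2\pi\sqrt{-1}\,t/N)$. Let $g$ be the function on $\mathbb Z_N$ that equals $1$ on $\{0,\dots,N/2-1\}$ and $-1$ elsewhere. Its Fourier coefficients vanish at even $a$. For odd $a$ with $0<a<N$,
$$|\hat g(a)|=\frac2{N\sin(\pi a/N)}\le\frac1{\min(a,N-a)}.$$
Their absolute values therefore sum to at most $2\ell$.

Apply (3) to $F=e(ax_1\cdots x_q)$ with $a$ odd. The product inside equals $e(ax_1d_2\cdots d_q)$, where the differences $d_i=x_i^0-x_i^1$ are uniform modulo $N$. Its average over $x_1$ is $1$ if $N$ divides $d_2\cdots d_q$, and is $0$ otherwise. In the first case some $d_i$ is divisible by $2^{\lceil\ell/q\rceil}$, which has probability at most $q2^{-\ell/q}$. Summing over $a$ and using $q\le2^{q-1}$,
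$$\left|\mathbb E[\mathrm{MUL}\cdot\mathbf 1_Z]\right|\le2\ell\left(q2^{-\ell/q}\right)^{2^{1-q}}\le4\ell\cdot2^{-\ell/4^{q-1}}.\qquad∎$$

**Proof of Corollary 3.9.** We may assume $T\le\ell$, so that $m\le2\ell^{c+1}$. Take $\gamma=\ell^{-c}$ in the first item and $\gamma=0.01$ in the second. For large $\ell$, both choices give $2m/\gamma\le4\ell^{2c+1}$. By Lemma 3.8, for $q$ constant or $q=\lfloor\sqrt{\log\ell}\rfloor$,
$$\kappa\ge2^{-O(q\log q)}\,\ell^{\,1-(4c+2)/h_q}-O(\log\ell).$$
Passing from $\kappa$ to a bound on $T$ or $T+A$ through Theorem 3.7 loses a factor of $O(\log\ell)$. Any constant $q$ with $h_q\ge(8c+4)/\delta$ therefore gives both items.

For $q=\lfloor\sqrt{\log\ell}\rfloor$, we have $h_q=\Theta(\log\log\ell)$ and $q\log q=o(\log\ell/\log\log\ell)$. Since $n=q\ell$, the last claim follows. ∎

**Proof of Proposition 3.10.** Call $x_{1,a}\cdots x_{q,a}$ the $a$-th *term*.

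For the first item, put $b=\lfloor\log V\rfloor-1$ and divide the terms into groups of at most $b$. Identify $2^{b+1}$ of the tokens with pairs $(v,r)\in\{0,1\}^b\times\{0,1\}$. Let $\pi$ be the parity of all bits of the previously generated token, with $\pi=0$ at the first step. At the step for a given group, assign $(v,r)$ the score
$$\sum_av_a\Big(\sum_ix_{i,a}-q+\tfrac12\Big)+\mathbf 1[r=\pi],$$
where $a$ runs over the group. Give sufficiently negative scores to unused tokens and to tokens with a nonzero unused bit.

The unique maximizer records the terms of this group and the parity of all earlier terms. One last step outputs $\pi$. With one-hot embeddings, every function of a single position is linear, including constants. So this predictor lies in $\mathcal H^{\mathrm{Lin}}$.

For the second item, the $a$-th term equals $\mathrm{ReLU}(\sum_ix_{i,a}-q+1)$. If $t$ is the sum of the terms, its parity is
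$$\mathrm{ReLU}(t)+2\sum_{s=1}^{\ell-1}(-1)^s\,\mathrm{ReLU}(t-s).$$
Comparing this value with $1/2$ gives the answer.

For the third item, remove ties by adding tiny token-dependent constants that preserve all decisions. For $z\in\mathbb D^T$, let $L_z(x)$ be the sum over $t$ of $M^{T-t}$ times the score of $z_t$ after the prefix $z_{<t}$. For large $M$, the greedy chain uniquely maximizes $L_z(x)$ for every $x$, since the first differing token dominates any comparison. Hence, for large $\beta$, the answer is the sign of
$$\sum_{z\in\mathbb D^T}\mathrm{answer}(z)\,e^{\beta L_z(x)}.$$
Fix $x_3,\dots,x_q$ to the all-ones string. Each summand is then a rank-one matrix in $(x_1,x_2)$, and the sum has sign pattern $(-1)^{\langle x_1,x_2\rangle}$. Forster (2002) shows that every real matrix with this sign pattern has rank at least $2^{\ell/2}$. Therefore $V^T\ge2^{\ell/2}$. ∎
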